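# A Short Proof of the Generalized Tetrad Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural equation model with an acyclic graph and uncorrelated errors, the tetrad differences between two sets of variables all vanish, for all parameter values, exactly when the graph has a choke point between the two sets. This is the generalized tetrad representation theorem of Shafer, Kogan, and Spirtes (1993). We prove it by setting parameters equal to 0 or 1 in matrices of rank at most one. The proof is self-contained and uses neither Menger's theorem nor the Lindström–Gessel–Viennot lemma.

## 1 Introduction

A linear structural equation model expresses each variable as a linear combination of its parents in a directed graph, plus an error. Throughout this note the graph is finite and acyclic, and the errors are uncorrelated and have positive variances. The graph by itself can force equations among the correlations. One kind, studied since Spearman (1904), is the vanishing of a *tetrad difference*

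$$\rho(I_1,J_1)\rho(I_2,J_2)-\rho(I_1,J_2)\rho(I_2,J_1).$$

Such equations are useful because they can reveal latent variables through the correlations of measured ones.

Spirtes, Glymour, and Scheines (1993) showed that the graph forces this difference to vanish exactly when it has a choke point between $\{I_1,I_2\}$ and $\{J_1,J_2\}$. Shafer, Kogan, and Spirtes (1993) extended the result to disjoint sets of any size. Their proof studies the order in which treks visit choke points, constructs two treks with restricted intersections by induction on the graph, and shows that the corresponding monomial does not cancel. Sullivant (2008) proved the case of a single tetrad by factoring the covariance polynomials into irreducibles. The simplest earlier proof known to us is that of Sullivant, Talaska, and Draisma (2010), whose trek separation theorem covers submatrices of every rank and allows the sets to overlap. They expand minors by the Cauchy–Binet formula, pass to disjoint paths by the Lindström–Gessel–Viennot lemma, and apply Menger's theorem in a doubled graph. Specialized to tetrads, their argument still uses the two-path cases of the last two results.

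Each of these proofs relies on a structural result about paths or treks. We show that the choke point can instead be read directly from the vanishing tetrads. To each node we attach two vectors, which list its total effects on the two sets. Substituting 0 and 1 for the error variances shows that, for one of the two sets, the vectors of all the common ancestors point in a single direction (Lemma 3.2). Substituting 0 and 1 for the coefficients on the edges leaving one node then shows that the last node whose vector has this direction is a choke point (Lemma 3.1). These two lemmas are the whole of the hard implication. No disjoint paths are constructed, and no determinant is expanded.

Our contribution is the argument, since the statements of both lemmas are special cases of known results. Lemma 3.1 follows from Lindström (1973) together with Menger's theorem. Its vectors and their recursion are familiar from the linear representation of strict gammoids (Mason 1972; see also Ardila 2007). So is the idea of examining the nodes at which paths leave a linearly closed set. Lemma 3.2 is the rank-one case of a theorem of Lovász (1989) on spaces spanned by rank-one matrices (see Weaver 2026 for an exposition). The factored form of the covariance matrix is standard, and separating its terms by their error variances is also the first step of Sullivant, Talaska, and Draisma. We prove everything that we use. We do not treat higher ranks.

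## 2 Choke Points and Common Ancestors

Fix a finite directed acyclic graph with at least one node, and order its nodes so that every edge points from an earlier node to a later one. A single node counts as a directed path. A node is an *ancestor* of a set if some directed path leads from the node to a member of the set. In particular, the members of a set are among its ancestors.

Fix also two sets of nodes $\mathbf I$ and $\mathbf J$, which may overlap. A *trek* between them is a pair of directed paths with the same first node. One path, the $\mathbf I$ *side*, ends in $\mathbf I$, and the other, the $\mathbf J$ *side*, ends in $\mathbf J$. Going up one side and down the other gives a path without colliders, which is how Shafer, Kogan, and Spirtes describe a trek.

A node is an $\mathbf I$*-side choke point* if it lies on the $\mathbf I$ side of every trek between $\mathbf I$ and $\mathbf J$, and a $\mathbf J$*-side choke point* if it lies on the $\mathbf J$ side of every such trek. In either case it is a *choke point between* $\mathbf I$ *and* $\mathbf J$. We allow the sides of a trek to meet more than once. Forbidding this would give the same choke points, because both sides can be shortened to begin at their last common node.

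Let $\mathbf S$ be the set of nodes that are ancestors of both $\mathbf I$ and $\mathbf J$.

**Lemma 2.1** *A node is a $\mathbf J$-side choke point if and only if it lies on every directed path from $\mathbf S$ to $\mathbf J$.*

**Proof** The $\mathbf J$ side of a trek is a directed path from $\mathbf S$ to $\mathbf J$. Conversely, any such path is the $\mathbf J$ side of a trek, since its first node also has a directed path to $\mathbf I$. □

## 3 Path Sums and Matrices of Rank One

Attach a symbol $b_{VW}$ to each edge $V\to W$ and a symbol $\omega_V$ to each node $V$, all of them distinct. The *path sum* $a(V,W)$ is the sum, over the directed paths from $V$ to $W$, of the product of the edge symbols on the path. Thus $a(V,V)=1$. Define the column vectors

$$p_V=\big(a(V,I)\big)_{I\in\mathbf I},\qquad q_V=\big(a(V,J)\big)_{J\in\mathbf J}.$$

Path sums have no negative coefficients, so $p_V\ne0$ exactly when $V$ is an ancestor of $\mathbf I$, and $q_V\neq0$ exactly when $V$ is an ancestor of $\mathbf J$. We will study the matrix

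$$\Sigma=\sum_V\omega_V\,p_Vq_V^{\top}=\sum_{V\in\mathbf S}\omega_V\,p_Vq_V^{\top}.\tag{1}$$

Rank and linear dependence are taken over the field of real rational functions in the symbols. We call two vectors *parallel* if they are linearly dependent. Among nonzero vectors this is an equivalence relation.

A matrix of polynomials has rank at most one exactly when all its $2\times2$ minors are the zero polynomial. Hence *it still has rank at most one after numbers are substituted for some of the symbols*. In particular, parallel vectors of polynomials remain parallel after such a substitution.

The first lemma produces the choke point.

**Lemma 3.1** *Suppose $\mathbf S$ is not empty and the vectors $q_V$, $V\in\mathbf S$, are all parallel. Then some node lies on every directed path from $\mathbf S$ to $\mathbf J$.*

**Proof** Let $\mathbf T$ be the set of all ancestors $V$ of $\mathbf J$ for which $q_V$ is parallel to these vectors. Then $\mathbf S\subseteq\mathbf T$. Let $X$ be the last node of $\mathbf T$, and consider any other node $V$ of $\mathbf T$. Sorting the paths from $V$ by their first edge gives

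$$q_V=e_V+\sum_{W:\,V\to W}b_{VW}\,q_W,\tag{2}$$

where $e_V$ is the unit vector at position $V$ if $V\in\mathbf J$, and is zero otherwise. The node $X$ and the children $W$ all come after $V$, so no directed path starting from them visits $V$. Therefore the symbols on the edges leaving $V$ occur neither in $q_X$ nor in any $q_W$ in (2). We make two substitutions for these symbols in the parallel vectors $q_V$ and $q_X$.

1. Set them all to 0. Then $e_V$ is parallel to $q_X$. If $V$ were in $\mathbf J$, this would be impossible, since $q_X$ is nonzero and has the entry $a(X,V)=0$ at position $V$. So $V\notin\mathbf J$, and $e_V=0$.

2. Set one $b_{VW}$ to 1 and the others to 0. Then $q_W$ is parallel to $q_X$. So every child of $V$ that is an ancestor of $\mathbf J$ belongs to $\mathbf T$.

Now suppose a directed path from $\mathbf S$ to $\mathbf J$ avoids $X$. It starts in $\mathbf T\setminus\{X\}$, and by Statement 2 it stays there. By Statement 1 it cannot end in $\mathbf J$, a contradiction. □

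The second lemma decides on which side to look.

**Lemma 3.2** *If $\Sigma$ has rank at most one, then the vectors $p_V$, $V\in\mathbf S$, are all parallel, or the vectors $q_V$, $V\in\mathbf S$, are all parallel.*

**Proof** Given distinct $U,V\in\mathbf S$, set $\omega_U=\omega_V=1$ in (1) and set the other node symbols to 0. We find that

$$p_Uq_U^{\top}+p_Vq_V^{\top}=\begin{pmatrix}p_U&p_V\end{pmatrix}\begin{pmatrix}q_U&q_V\end{pmatrix}^{\top}$$

has rank at most one. If both factors had rank two, the first would be injective and the product would have rank two. So whenever $p_U$ and $p_V$ are not parallel, $q_U$ and $q_V$ are parallel.

Suppose the first alternative of the lemma fails, and fix $U,V\in\mathbf S$ with $p_U$ and $p_V$ not parallel. Then $q_U$ and $q_V$ are parallel. For any $W\in\mathbf S$, the nonzero vector $p_W$ fails to be parallel to at least one of $p_U$ and $p_V$. So $q_W$ is parallel to at least one of $q_U$ and $q_V$, and hence to both. This gives the second alternative. □

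**Theorem 3.3** *For any sets $\mathbf I$ and $\mathbf J$ of nodes in the directed acyclic graph, the following are equivalent.*

1. *A choke point between $\mathbf I$ and $\mathbf J$ exists.*
2. *The matrix $\Sigma$ has rank at most one.*

**Proof** If $\mathbf S$ is empty, then $\Sigma=0$, and every node is a choke point because there are no treks. So assume $\mathbf S$ is not empty. Interchanging $\mathbf I$ and $\mathbf J$ merely transposes $\Sigma$, so in each direction it suffices to treat the $\mathbf J$ side.

Suppose $X$ is a $\mathbf J$-side choke point. By Lemma 2.1, every directed path from a node $V\in\mathbf S$ to $\mathbf J$ splits uniquely at $X$. Hence $q_V=a(V,X)\,q_X$, and

$$\Sigma=\Big(\sum_{V\in\mathbf S}\omega_V\,a(V,X)\,p_V\Big)\,q_X^{\top}$$

has rank at most one.

Conversely, suppose $\Sigma$ has rank at most one. By Lemma 3.2 we may assume that the vectors $q_V$, $V\in\mathbf S$, are all parallel. Lemma 3.1 gives a node on every directed path from $\mathbf S$ to $\mathbf J$, and by Lemma 2.1 it is a choke point. □

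## 4 Application to Tetrad Differences

Now let the nodes be random variables satisfying

$$W=\sum_{V:\,V\to W}b_{VW}\,V+E_W,\tag{3}$$

where the $b_{VW}$ are real numbers and the errors $E_W$ are uncorrelated, with variances $\omega_W>0$. This is the statistical interpretation that Shafer, Kogan, and Spirtes give to a *linear correlation structure*. A constraint on the correlations is *structural* if it holds for all values of the coefficients and all positive error variances. (They also allow a coefficient $c_W$ on the error. This replaces $\omega_W$ by $c_W^2\omega_W$, which does not affect whether a polynomial vanishes identically.)

We can now prove their Theorem 4.3, without its assumption that the two sets are disjoint.

**Theorem 4.1** *Let $\mathbf I$ and $\mathbf J$ be sets of variables in the model (3), with an acyclic graph and uncorrelated errors. The constraints*

$$\rho(I_1,J_1)\rho(I_2,J_2)-\rho(I_1,J_2)\rho(I_2,J_1)=0\qquad(I_1,I_2\in\mathbf I,\ \ J_1,J_2\in\mathbf J)$$

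*are all structural if and only if the graph has a choke point between $\mathbf I$ and $\mathbf J$.*

**Proof** Solving the equations (3) in order gives $W=\sum_V a(V,W)E_V$. Since the errors are uncorrelated, any two variables $I$ and $J$ satisfy

$$\operatorname{Cov}(I,J)=\sum_V\omega_V\,a(V,I)\,a(V,J).$$

Thus every variable $W$ has variance at least $\omega_W>0$, and $\Sigma$, evaluated at the parameters, is the matrix of covariances between $\mathbf I$ and $\mathbf J$. Each tetrad difference in the theorem is therefore the corresponding $2\times2$ minor of $\Sigma$ divided by four positive standard deviations.

The allowed parameter values form a nonempty open set, and only the zero polynomial vanishes on such a set. So the constraints are all structural exactly when $\Sigma$ has rank at most one as a matrix of polynomials. By Theorem 3.3, this happens exactly when there is a choke point. □

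Taking $\mathbf I=\{I_1,I_2\}$ and $\mathbf J=\{J_1,J_2\}$ gives the original tetrad representation theorem of Spirtes, Glymour, and Scheines.
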